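# Fully Dynamic Skip Lists with Fixed Heights Cannot Beat Pugh's Constant, Even with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the search time of learning-augmented skip lists can be improved, where time is the length of the search path. Given accurate predictions of the query frequencies $f$, the skip list of Fu, Nguyen, Seo, Zesch and Zhou has search time $2H(f)+O(1)$, while their lower bound is the entropy $H(f)$. We close this gap for skip lists that support insertions and deletions of real keys and never change the height of a stored key. The optimal leading constant is $e\ln 2\approx1.884$.

Our lower bound allows each height to depend arbitrarily on the predictions, the update history and private randomness. For uniform queries and any fixed $\eta\in(0,1]$, an oblivious sequence of $O(n^{1+\eta})$ updates leaves $n$ keys with expected average search time $e\ln n-O(1/\eta)$. Hence Pugh's independent promotion with probability $1/e$ is optimal in this class up to an *additive* constant. The same leading constant is forced for every frequency vector of growing entropy, when the adversary chooses the order of the frequencies and the predictions are accurate within a factor of two.

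Finally, we determine what rebalancing buys. For uniform queries, fixed $\sigma\in[0,1]$, and $n^{-\sigma+o(1)}$ expected amortized height changes per update, the optimal search time is $(1+\sigma(e\ln2-1)\pm o(1))\log_2n$.

## 1 Introduction

A search structure that is told which queries to expect can place popular keys where they are found quickly. This idea has led to learning-augmented search trees [LLW22, CCSC22] and skip lists [FNSZZ24, ZKH24]. Search time $O(H(f)+1)$ is now well understood, where $H(f)=\sum_if_i\log\frac1{f_i}$ and $\log$ is the binary logarithm. In this paper, we ask for the best leading constant.

**Skip lists.** A skip list [Pug90] gives each key a height, and its level $\ell$ is a sorted linked list of the keys of height at least $\ell$. Pugh promotes each key from one level to the next independently with probability $p$. A search then takes about $\frac1p\log_{1/p}n$ steps. This is $2\log n$ for $p=1/2$, and its minimum is $e\ln n\approx1.884\log n$, at $p=1/e$.

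**The factor of two.** Fu, Nguyen, Seo, Zesch and Zhou [FNSZZ24] raise each key to a level determined by its prediction and then promote it with probability $1/2$. They bound the search time by $2H(f)+O(1)$ for perfect predictions, and they show that every skip list needs $H(f)$. For a static set their lower bound is essentially the truth. Indeed, a Gilbert–Moore tree [GM59] becomes a skip list with search time $H(f)+O(1)$ if left edges are read as down moves and right edges as right moves, as in [DJ07].

**Fixed heights.** The motivation for skip lists in [FNSZZ24], however, is that they handle updates without rebalancing. A key receives its height on arrival and keeps it until it is deleted. This leaves a designer considerable freedom. She could inspect the neighbors of a new key, correlate her random choices, or put tall keys where the list currently lacks them. She could even space the tall keys perfectly when the keys arrive in sorted order. It is thus natural to ask whether some such rule approaches the entropy bound.

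### 1.1 Our Contributions

We call a skip list *fixed-height* if it chooses the height of each key at insertion, by any randomized rule, and never changes it. All of our update sequences are oblivious: they are drawn in advance, without access to the heights.

**Optimality of independent promotion.** We give a distribution over sequences of $O(n^{1+\eta})$ insertions and deletions that leave $n$ keys. On it, every fixed-height skip list has expected average search time at least $e\ln n-O(1/\eta)$ (Theorem 2.1). The queries are uniform and the predictions are exact. Pugh's skip list with $p=1/e$ matches the bound up to an additive constant.

**Arbitrary frequencies.** For every frequency vector $f$ on $n$ keys, a sequence of $n\,\mathrm{polylog}\,n$ updates forces search time $(e\ln2-o(1))H(f)$ on fixed-height skip lists, as $H(f)\to\infty$ (Theorem 2.2). The list never holds more than $2n$ keys. The adversary chooses which key has which frequency, and the final predictions are accurate within a factor of two. The construction of [FNSZZ24], with base $e$ in place of base $2$, attains this constant (Theorem 2.3). Thus, without rebalancing, their constant can be improved by about $5.8\%$ and no further.

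**The value of rebalancing.** The lower bound degrades gradually if heights may occasionally change. For uniform queries and $n^{-\sigma+o(1)}$ expected amortized changes per update, where $\sigma\in[0,1]$ is fixed, the optimal leading constant is exactly $1+\sigma(e\ln2-1)$ (Theorems 3.1 and 3.2). This interpolates between the entropy bound and Pugh's constant.

**Scope.** We count the down moves and right moves of the standard search, as in the lower bound of [FNSZZ24]. Our hard sequences use deletions and keys of unbounded precision. Deletions are unnecessary against rules whose height distribution depends only on the current keys and predictions, such as hash-based rules, since one can then insert just the final keys. For general rules, the insertion-only constant remains open.

**Comparison to [Pug90] and [FNSZZ24].** The constant $e$ is Pugh's, and his analysis optimizes it within the family of independent geometric heights. The coding argument of [FNSZZ24] covers all heights, but it applies to static lists too and so cannot give a constant above $1$. To our knowledge, no larger constant was known for arbitrary fixed-height rules.

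## 2 Fixed-Height Skip Lists

In this section, we define the model, describe the hard distribution and state our main bounds. Full proofs appear in Appendix B.

Let $S$ be a finite set of real keys with heights $h:S\to\mathbb Z_{\ge0}$. A search for $x\in S$ starts at the header on the highest nonempty level. It moves right whenever this does not pass $x$, moves down otherwise, and stops on first reaching $x$. Call a key $y\le x$ *visible* from $x$ if no key of $S\cap[y,x]$ is higher than $y$. The right moves land exactly on the visible keys, so the search time is

$$T_S(x)=\Big(\max_Sh-h(x)\Big)+\#\{y\in S: y\text{ is visible from }x\}.\tag{1}$$

We write $\overline T$ for the average of $T_S(x)$ over $x\in S$. By (1), if $S$ consists of consecutive keys of $S'$, then $T_{S'}(x)\ge T_S(x)$ for all $x\in S$.

An update either deletes a key or inserts a key $x$ with a prediction $p_x>0$. The rule that chooses $h(x)$ may use the current update, all earlier ones, and private randomness. It may also know $n$, $f$ and the distribution of the update sequence. We place no limit on its running time or on the heights.

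Algorithm 1 describes our hard distribution. All of its keys carry the same prediction.

> **Algorithm 1: The distribution $\mathcal D(n,K)$**
>
> **Input:** an integer $n$, an even integer $K$, and a bounded open interval $I$ of keys.
>
> Set $\nu=n/2$, $N=\nu K^3$, $U=\ln K$ and $\varepsilon=1/\ln^2n$.
>
> 1. For $t=1,\dots,N$, insert the midpoint of $I$. Then toss a fair coin to declare time $t$ *left* or *right*. Replace $I$ by its open upper half if $t$ is left, and by its open lower half otherwise.
> 2. Choose a rate $\beta$. With probability $\frac U{U+3}$, let $\ln\frac1\beta$ be uniform in $[U,2U]$. With probability $\frac2{U+3}$, let $\beta=K^{-1}$. With probability $\frac1{U+3}$, let $\beta=K^{-3}$.
> 3. Let $W$ be a uniformly random subinterval of $[0,N]$ of length $\nu/\beta$. Let $V$ be the set of times $t\in\{1,\dots,N\}$ whose cell $(t-1,t]$ meets $W$.
> 4. Each key inserted at a time in $V$ *survives* independently with probability $\delta=2(1-2\varepsilon)\beta$. Delete all other keys inserted in Step 1.
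> 5. Reach exactly $n$ keys, either by deleting survivors or by inserting keys from the original interval that are larger than all survivors.

We prove the lower bound for a truncated search time. This shows that it does not come from extremely rare outcomes, which we need in Section 3.

**Theorem 2.1.** *Let $n$ be sufficiently large and let $K$ be an even integer with $\ln^6n\le K\le n$. A sequence from $\mathcal D(n,K)$ has $O(nK^3)$ updates and leaves $n$ keys. For every fixed-height skip list, these keys satisfy*

$$\mathbb E\big[\min(\overline T,K^{12})\big]\ge e\ln n-O\Big(\frac{\ln n}{\ln K}\Big).$$

Taking $K\approx n^{\eta/3}$ gives the bound $e\ln n-O(1/\eta)$ stated above.

The main obstacle is that visibility is one-sided. A rule can hide a group of keys by placing slightly higher keys just to their right, and random deletions preserve this order. Step 1 removes the advantage. In key order, the left times appear in increasing order, followed by the right times in decreasing order. Each height is chosen before its coin is tossed, so the two sides receive nearly the same sequence of heights, read in opposite directions. The search time is then bounded below by a symmetric expression, to which we can apply convexity.

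Convexity compares this expression with the cost of independent heights drawn from the empirical distribution of a time interval. That distribution may vary with the length of the interval. Step 2 handles this by testing each interval at a whole range of sampling rates. The constant $e$ finally comes from the inequality $z\ge e\ln z$.

We next extend the bound to all frequency vectors, while keeping the list small throughout.

**Theorem 2.2.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. For every probability vector $f$ with $n\ge2$ positive entries, there is a distribution over sequences of $O(n\log^{18}n)$ updates, together with assignments of $f_1,\dots,f_n$ to the $n$ final keys, such that:*

1. *At all times there are at most $2n$ keys, with total prediction at most $2$.*
2. *The final predictions sum to $1$ and are within a factor of two of the frequencies. They are exact if $f$ is uniform or consists of powers of two.*
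3. *Every fixed-height skip list has expected search time at least $(e\ln2-\gamma)H(f)-C_\gamma$ on a final query drawn from $f$.*

The matching upper bound is the construction of [FNSZZ24] in base $e$, analyzed by Pugh's backward argument. We include it for completeness.

**Theorem 2.3.** *Give each key $x$ the height $\lfloor\ln(1+np_x)\rfloor+\Gamma_x$, where the $\Gamma_x$ are independent and $\Pr[\Gamma_x\ge j]=e^{-j}$ for integers $j\ge0$. Whenever the list has at most $2n$ keys with total prediction at most $2$, each key $x$ has expected search time at most $e\min(\ln\frac1{p_x},\ln n)+12$.*

## 3 Skip Lists with Limited Rebalancing

In this section, we let the skip list change heights, and we take the queries to be uniform. Call an update sequence *$n$-bounded* if it starts from the empty list, has at least $n$ updates, and never holds more than $2n$ keys. An online skip list, which may know $n$, has *recourse* $\rho(n)$ if on every $n$-bounded sequence its expected number of height changes is at most $\rho(n)$ times the number of updates. Changing the height of one key by any amount counts as one change. Define

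$$c(\sigma)=1+\sigma(e\ln2-1).$$

**Theorem 3.1.** *Fix $\sigma\in[0,1]$. For every online skip list with recourse at most $n^{-\sigma+o(1)}$, some $n$-bounded sequence of $O(n\log^{18}n)$ updates leaves $n$ keys with $\mathbb E[\overline T]\ge(c(\sigma)-o(1))\log n$.*

For the proof, we place many independent copies of Algorithm 1 side by side, each with somewhat fewer than $n^\sigma$ keys. The skip list can repair only a small fraction of the copies. A search pays the counting bound to reach its copy and then pays Theorem 2.1 inside it. The same division of the search gives a matching construction.

**Theorem 3.2.** *Fix $\sigma\in[0,1]$. There is an online skip list with recourse $O(n^{-\sigma}\log^3n)$ in which, at every time of every $n$-bounded sequence, every key has expected search time at most $(c(\sigma)+o(1))\log n$.*

Both theorems are proved in Appendix C.

## A Additional Related Works

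Weighted skip lists predate learning-augmented algorithms. Martínez and Roura [MR95] studied optimal static ones. Bagchi, Buchsbaum and Goodrich [BBG05] gave dynamic ones, whose randomized version adds a geometric variable to the logarithm of the weight. Zeynali, Kamali and Hajiesmaili [ZKH24] obtained consistency and robustness up to constant factors, and they also choose a promotion probability close to $1/e$. The top-down skip lists of Barba and Morin [BM14] have leading constant arbitrarily close to $1$, but they change heights by partial rebuilding. Theorem 3.1 shows that height changes are necessary for search paths this short.

Several of our tools have known counterparts. Step 1 of Algorithm 1 is the standard bisection adversary for online learning of thresholds [Lit88]. Examining an arbitrary sequence at a random scale is an idea used in [Dru13, FKT17]. Theorem 3.2 uses the correspondence between skip lists and multiway trees, as in [MPS92].

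## B Missing Proofs from Section 2

In Sections B.1 and B.2, we use the parameters of Theorem 2.1 and Algorithm 1. We identify each key of Step 1 with its insertion time $t$ and write $h_t$ for its height. We write $z_+=\max(z,0)$ and set

$$D=\ln^4n,\qquad\Lambda=K^{12},\qquad\varphi(s)=(e^{-s}-\varepsilon)_+.$$

The function $\varphi$ is convex and nonincreasing. Since $|W|\le|V|\le|W|+2$, for large $n$ we have

$$K^{-3}\le\beta\le\delta\le\varepsilon,\qquad\delta D\le2\varepsilon,\qquad(1-2\varepsilon)n\le\delta|V|\le(1-2\varepsilon)n+1.$$

Extend the heights to real times by $h(y)=h_{\lceil y\rceil}$. Let $\mu_\ell(x,y)$ be the measure of the set of real times between $x$ and $y$ that have height at least $\ell$. For a window $W$ with rate $\beta=\nu/|W|$, define the *symmetric cost*

$$J(W)=\frac{\beta^2}n\int_W\int_W\ \sum_{\ell=h(x)+1}^{h(y)+1}\varphi\big(\beta\mu_\ell(x,y)\big)\,dx\,dy.$$

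The terms $\ell\le h(y)$ will account for down moves, and the term $\ell=h(y)+1$ for right moves. Note that $J$ depends on the heights and not on the sides.

### B.1 Symmetrization

Call a set $Q$ of times *balanced* if, for every interval $I$ of times, the number of left times in $Q\cap I$ differs from $\frac12|Q\cap I|$ by at most $\frac\varepsilon2|Q\cap I|+D$. Call an outcome of Step 1 *regular* if the sets $\{t:h_t>\ell\}$, $\{t:h_t=\ell\}$ and $\{t:h_t\le\ell\}$ are balanced for every integer $\ell$. Call it *wide* if two heights differ by more than $n\Lambda$.

We first show that the rule cannot steer heights to one side without making them very different.

**Lemma B.1.** *With probability at least $1-1/n$, the outcome of Step 1 is regular or wide.*

*Proof.* Fix the randomness of the rule. Then $h_1$ is fixed, and $h_t$ is determined by the first $t-1$ coins. Fix $\ell$, one of the three sets $Q$, and an interval $I$. Let $X$ be the number of left times minus the number of right times in $Q\cap I$.

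Membership of $t$ in $Q$ is decided before the $t$-th coin, and $\cosh\varepsilon\le e^{\varepsilon^2/2}$. Exposing the coins in order therefore gives

$$\mathbb E\exp\big(\pm\varepsilon X-\varepsilon^2|Q\cap I|/2\big)\le1.$$

By Markov's inequality, $|X|>\varepsilon|Q\cap I|+2D$ has probability at most $2e^{-2\varepsilon D}=2e^{-2\ln^2n}$.

If the outcome is not wide, all of the sets in question arise from levels with $|\ell-h_1|\le n\Lambda+1$. Since $K\le n$, a union bound over $n^{O(1)}$ choices finishes the proof. ∎

We next compare the search time with the symmetric cost.

**Lemma B.2.** *Fix a regular outcome of Step 1, a rate $\beta$ and a window $W$. Over the choice of survivors,*

$$\mathbb E[\min(\overline T,\Lambda)]\ge(1-O(\varepsilon))\min\big(J(W),K^5\big)-5.$$

*Proof.* For distinct $x,y\in V$, let $a(x,y)$ be the number of times strictly between $x$ and $y$ whose height exceeds $h_y$. We consider two families of events.

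- There is a *down event* for each $x\in V$ and each level $\ell$ with $h_x<\ell\le\max_Vh$. It says that $x$ survives and that some survivor has height at least $\ell$.
- There is a *right event* for each pair $x,y\in V$ on the same side such that $y$ has the smaller key, $h_x\le h_y$, and $\varphi(\beta a(x,y))>0$. It says that $x$ and $y$ survive, and that none of the times counted by $a(x,y)$ on their side survives.

A right event makes $y$ visible from $x$. Let $\mathcal E$ be the event that at most $n$ keys survive, and let $Y$ be the number of down and right events that occur together with $\mathcal E$. By (1), $Y\le n\overline T$.

**Truncation.** Each event is a disjoint union of events of the form "two specified keys survive and a specified set of keys does not". For a down event, split according to the first survivor of height at least $\ell$. Conditioned on an event of this form, the number of survivors is stochastically at most $2+\mathrm{Bin}(|V|,\delta)$. By Chebyshev's inequality, $\mathcal E$ then fails with probability $O(1/(\varepsilon^2n))\le\varepsilon$. Hence intersecting with $\mathcal E$ multiplies the probability of each event by at least $1-\varepsilon$.

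A down event has probability at least $\delta^2$. By regularity, a right event with $a=a(x,y)$ has probability at least

$$\delta^2(1-\delta)^{(1+\varepsilon)a/2+D}\ge(1-2\varepsilon)\,\delta^2e^{-\beta a}.\tag{2}$$

Here we used $-\ln(1-\delta)\le\delta/(1-\varepsilon)$ and $(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon$.

Since $e^{-\beta a}>\varepsilon$ for a right event, every event occurs together with $\mathcal E$ with probability at least $\delta^2\varepsilon/2\ge K^{-7}$. The number of events is thus at most $K^7\,\mathbb EY$, and so $Y\le K^7\,\mathbb EY$ always. It follows that

$$\mathbb E[\min(\overline T,\Lambda)]\ge\mathbb E[\min(Y/n,K^{12})]\ge\min(\mathbb EY/n,K^5).$$

Let $P_\downarrow$ and $P_\to$ be the sums of the probabilities of the down events and of the right events. Since $\mathbb EY\ge(1-\varepsilon)(P_\downarrow+P_\to)$, it remains to prove

$$P_\downarrow+P_\to\ge(1-O(\varepsilon))\,nJ(W)-5n.\tag{3}$$

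**Down moves.** Let $N_\ell=\#\{t\in V:h_t\ge\ell\}$. Then

$$P_\downarrow=\delta\sum_{x\in V}\sum_{\ell>h_x}\big(1-(1-\delta)^{N_\ell}\big).\tag{4}$$

Fix a real $x\in W$ and integrate $\varphi(\beta\mu_\ell(x,y))$ over the $y\in W$ with $h(y)\ge\ell$. Each of the ranges $y<x$ and $y>x$ contributes at most $\int_0^{N_\ell}e^{-\beta s}ds\le(1-(1-\delta)^{N_\ell})/\beta$. Since $\delta\beta/2=(1-2\varepsilon)\beta^2$, we obtain

$$P_\downarrow\ge(1-2\varepsilon)\beta^2\int_W\int_W\sum_{\ell=h(x)+1}^{h(y)}\varphi(\beta\mu_\ell(x,y))\,dx\,dy.\tag{5}$$

**Right moves.** Let $Q$ be balanced, let $I$ be an interval of times, and let $\psi:I\to[0,1]$ be monotone. The superlevel sets of $\psi$ are intervals. Integrating the balance condition over them gives, for either side,

$$\sum_{t\in Q\cap I\text{ on that side}}\psi(t)\ge\frac{1-\varepsilon}2\sum_{t\in Q\cap I}\psi(t)-\min(D,|Q\cap I|).\tag{6}$$

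By (2), $P_\to\ge(1-2\varepsilon)\delta^2(\Sigma_{\rm left}+\Sigma_{\rm right})$. Here $\Sigma_{\rm left}$ is the sum of $\varphi(\beta a(x,y))$ over left times $y<x$ in $V$ with $h_x\le h_y$. The sum $\Sigma_{\rm right}$ is the same over right times $y>x$.

We remove the two side conditions in turn. First fix $y$, and apply (6) to the sum over $x$ with $Q=\{t:h_t\le h_y\}$. Then fix $x$ and $\ell\ge h_x$, and apply (6) to the sum over $y$ with $Q=\{t:h_t=\ell\}$. In both cases the height threshold is fixed, so the number of higher times in between is monotone in the summation variable. This gives

$$\Sigma_{\rm left}+\Sigma_{\rm right}\ge\Big(\frac{1-\varepsilon}2\Big)^2\sum_{\substack{x\ne y\in V\\h_x\le h_y}}\varphi(\beta a(x,y))-2\Delta,$$

where

$$\Delta=D|V|+\sum_{x\in V}\sum_{\ell\ge h_x}\min(D,N_\ell-N_{\ell+1}).$$

We charge $\Delta$ to the down moves. Let $\ell^*$ be the largest level with $\delta N_{\ell^*}\ge1$. The inner sum in $\Delta$ is at most $1/\delta+D+D(\ell^*-h_x)_+$. Also, (4) gives $P_\downarrow\ge\frac\delta2\sum_x(\ell^*-h_x)_+$. Therefore

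$$\delta^2\Delta\le\delta|V|(1+2\delta D)+2\delta DP_\downarrow\le2n+4\varepsilon P_\downarrow.$$

For real $x,y$ in distinct cells, we have $\mu_{h(y)+1}(x,y)\ge a(\lceil x\rceil,\lceil y\rceil)$. Pairs in the same cell contribute at most $\beta^2|V|\le n$ to $nJ(W)$. Hence

$$P_\to\ge(1-O(\varepsilon))\beta^2\iint_{\substack{x,y\in W\\h(x)\le h(y)}}\varphi(\beta\mu_{h(y)+1}(x,y))\,dx\,dy-5n-8\varepsilon P_\downarrow.$$

Adding $P_\downarrow$ and applying (5) to $(1-8\varepsilon)P_\downarrow$ proves (3). ∎

### B.2 Averaging over Scales

We now bound the symmetric cost of an arbitrary fixed sequence of heights. Expectations in the lemmas below are over $\beta$ and $W$ only.

We begin with the inequality that produces the constant $e$. The *total increase* of a function $w$ is the supremum of $\sum_i(w(b_i)-w(a_i))_+$ over finite families of non-overlapping intervals $[a_i,b_i]$.

**Lemma B.3.** *Let $g:[0,1]\to[0,\infty)$ be continuous and nonincreasing, and suppose that $w(v)=vg(v)$ has total increase at most $1$. If $1=q_0\ge q_1\ge\cdots$ is eventually zero, then*

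$$\sum_{\ell\ge1}q_{\ell-1}\,g(q_\ell)\ge e\int_0^1g(v)\,dv-e.$$

*Proof.* Consider $\ell$ with $q_\ell<q_{\ell-1}$ and $\lambda=g(q_\ell)>0$. The other intervals $[q_\ell,q_{\ell-1}]$ contribute nothing to the integral. Let $w_\ell^*>0$ be the maximum of $w$ on $[q_\ell,q_{\ell-1}]$. The point $v^*=w_\ell^*/\lambda$ lies in this interval. We use $g(v)\le\lambda$ below $v^*$ and $g(v)\le w^*_\ell/v$ above it. Since $\ln z\le z/e$,

$$\int_{q_\ell}^{q_{\ell-1}}g\le w_\ell^*-w(q_\ell)+w_\ell^*\ln\frac{\lambda q_{\ell-1}}{w_\ell^*}\le w_\ell^*-w(q_\ell)+\frac{\lambda q_{\ell-1}}e.$$

The differences $w_\ell^*-w(q_\ell)$ sum to at most $1$. ∎

Let $q_\ell(y,t)=\mu_\ell(y,y+t)/t$ be the fraction of $[y,y+t]$ that has height at least $\ell$. For real $k>0$, let

$$G_k(q)=(1-q)\varphi(kq),\qquad\omega(k)=(1-e^{-k})(1-k/\nu)_+.$$

The function $G_k(q)$ is nonincreasing in $k$. It is convex in $q\in[0,1]$, being a product of two nonnegative, nonincreasing, convex functions. Writing $q_\ell$ for $q_\ell(y,t)$, define

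$$L_k(y,t)=\sum_{\ell=1}^{h(y)+1}G_k(q_\ell),\qquad R_k(y,t)=\sum_{\ell=1}^{h(y+t)+1}G_k(q_\ell),\qquad A_k(y,t)=\sum_{\ell\ge1}q_{\ell-1}G_k(q_\ell).$$

These are the same sum, with the upper limit read at the left endpoint, at the right endpoint, and on average at a uniform point of the interval. Let $M=\nu K^2=N/K$. For $0<t\le M$, put

$$E_k(t)=\frac1{2N}\int_M^{N-M}(L_k+R_k)(y,t)\,dy,\qquad\overline A_k(t)=\frac1N\int_M^{N-2M}A_k(y,t)\,dy.$$

We first express the expected symmetric cost through the endpoint sums.

**Lemma B.4.** *We have*

$$(U+3)\,\mathbb E[J(W)]\ge\int_0^M\left[\int_{t/K^2}^{t/K}\omega(k)E_k(t)\,dk+2\,\frac tK\,\omega\Big(\frac tK\Big)E_{t/K}(t)\right]\frac{dt}t.$$

*Proof.* Fix $W$, a point $y\in W$ and a level $1\le\ell\le h(y)+1$. Let $x=y+t$ range over the part of $W$ after $y$, which has some length $t_0$. The substitution $s=\mu_\ell(y,x)$ shows that the points with $h(x)\ge\ell$ contribute at most $\int_0^{t_0}\varphi(\beta s)\,ds$ to $\int\varphi(\beta\mu_\ell(y,x))\,dx$. So the points with $h(x)<\ell$ contribute at least

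$$\int_0^{t_0}\big[\varphi(\beta t\,q_\ell(y,t))-\varphi(\beta t)\big]\,dt.$$

Moreover, $\varphi(kq)-\varphi(k)\ge(1-e^{-k})G_k(q)$. This is clear if $\varphi(k)=0$. Otherwise it follows from $1-e^{-k(1-q)}\ge(1-q)(1-e^{-k})$. Treating the part of $W$ before $y$ in the same way, we get

$$J(W)\ge\frac{\beta^2}n\iint_{[y,y+t]\subseteq W}(1-e^{-\beta t})\,(L_{\beta t}+R_{\beta t})(y,t)\,dy\,dt.$$

Now fix $\beta\in[K^{-2},K^{-1}]$, so that $|W|=\nu/\beta\le M$. For $y\in[M,N-M]$, the window contains $[y,y+t]$ with probability at least $(\nu/\beta-t)_+/N$. Since $n=2\nu$,

$$\mathbb E[J(W)\mid\beta]\ge\int_0^M\beta t\,\omega(\beta t)\,E_{\beta t}(t)\,\frac{dt}t.$$

After multiplication by $U+3$, the law of $\beta$ has density $1/\beta$ on $[K^{-2},K^{-1}]$ and an atom of mass $2$ at $K^{-1}$. Substituting $k=\beta t$ gives the two terms in the statement. The atom at $K^{-3}$ contributes a nonnegative amount. ∎

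We next use convexity to pass from the endpoints to a uniform point. This is the step that needs both $L_k$ and $R_k$. Define

$$Z=\int_1^\nu\omega(k)\int_{kK}^{kK^2}\overline A_k(t)\,\frac{dt}t\,dk.$$

**Lemma B.5.** *We have $Z\le(U+3)\,\mathbb E[J(W)]$.*

*Proof.* For $a\in(0,1)$ and $z=y+at$, we have

$$q_\ell(y,t)=a\,q_\ell(y,at)+(1-a)\,q_\ell(z,(1-a)t).$$

By the convexity of $G_k$,

$$\sum_{\ell=1}^{h(z)+1}G_k(q_\ell(y,t))\le a\,R_k(y,at)+(1-a)\,L_k(z,(1-a)t).$$

The integral of the left side over $a$ is $A_k(y,t)$. If $y\in[M,N-2M]$ and $t\le M$, then both $y$ and $z$ lie in $[M,N-M]$. Integrating over $y$, and replacing $1-a$ by $a$ in the last term, we obtain

$$\overline A_k(t)\le\int_0^12a\,E_k(at)\,da.$$

Put $s=at$. The condition $kK\le t\le kK^2$ implies $s\le kK^2$ and $a\le s/(kK)$. Hence

$$\int_{kK}^{kK^2}\overline A_k(t)\,\frac{dt}t\le\int_0^{kK^2}\min\Big(1,\frac{s^2}{k^2K^2}\Big)E_k(s)\,\frac{ds}s.$$

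Multiply by $\omega(k)$, integrate over $k\in[1,\nu]$, and exchange the order of integration. Fix $s\le M$ and let $k_0=s/K$. The range $s/K^2\le k\le k_0$ is covered by the first term of Lemma B.4.

For $k\ge\max(1,k_0)$, we have $\omega(k)E_k(s)\le(1-k_0/\nu)_+E_{k_0}(s)$. Also,

$$\int_{\max(1,k_0)}^\infty\frac{k_0^2}{k^2}\,dk=k_0\min(1,k_0)\le2k_0(1-e^{-k_0}).$$

This range therefore contributes at most $2k_0\,\omega(k_0)E_{k_0}(s)$, which is the second term of Lemma B.4. ∎

Finally, we bound $Z$ one interval at a time.

**Lemma B.6.** *For every sequence of heights, $\mathbb E[\min(J(W),K^5)]\ge e\ln n-O(\ln n/U)$.*

*Proof.* Fix $t\in[K,M]$. Let $\omega_t(k)$ equal $\omega(k)$ when $\max(1,t/K^2)\le k\le t/K$, and let it be zero otherwise, including at $k=\infty$. Since $\omega$ is log-concave, $\omega_t$ is unimodal, and it takes values in $[0,1]$. The function $g(v)=\int\omega_t(k)G_k(v)\,dk$ is continuous and nonincreasing, and

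$$v\,g(v)=(1-v)\int_0^\infty\omega_t(s/v)\,\varphi(s)\,ds.$$

Each function $v\mapsto\omega_t(s/v)$ has total increase at most $1$. Since $\int_0^\infty\varphi\le1$, so does the integral. The factor $1-v$ cannot raise the total increase. Thus Lemma B.3 applies and gives, for every $y$,

$$\int\omega_t(k)A_k(y,t)\,dk\ge e\int\omega_t(k)\int_0^1G_k(v)\,dv\,dk-e.$$

Let $\kappa=\int_0^\infty\varphi=1-\varepsilon-\varepsilon\ln\frac1\varepsilon$. Then

$$\int_0^1G_k(v)\,dv=\frac1k\int_0^k\Big(1-\frac sk\Big)\varphi(s)\,ds\ge\frac1k\int_0^\infty\Big(1-\frac sk\Big)\varphi(s)\,ds\ge\frac\kappa k-\frac1{k^2}.$$

We integrate against $dy/N$ on $[M,N-2M]$ and against $dt/t$ on $[K,M]$. For $1\le k\le\nu$ we have $\int\omega_t(k)\,dt/t=U\omega(k)$, so

$$Z\ge\Big(1-\frac3K\Big)\left[eU\int_1^\nu\omega(k)\Big(\frac\kappa k-\frac1{k^2}\Big)dk-e(\ln\nu+U)\right].$$

Since $\omega(k)\ge1-e^{-k}-k/\nu$ and $(1-\kappa)\ln n=o(1)$, the integral is at least $\ln n-O(1)$. Lemma B.5 and $U\le\ln n$ now give

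$$\mathbb E[J(W)]\ge\frac{U-1}{U+3}\,e\ln n-O(1)\ge e\ln n-O\Big(\frac{\ln n}U\Big).$$

It remains to truncate. If $J([0,N])\ge K$, then the choice $\beta=K^{-3}$ alone contributes at least $K/(U+3)\ge e\ln n$ to the truncated expectation. Suppose instead that $J([0,N])<K$. Every rate lies in $[K^{-3},K^{-1}]$ and $\varphi$ is nonincreasing, so every window has $J(W)\le K^4J([0,N])<K^5$. The truncation then has no effect. ∎

**Proof of Theorem 2.1.** The sequence has at most $2N+n$ updates. Condition on the outcome of Step 1, which is independent of the random choices in Steps 2 to 4. If the outcome is regular, Lemmas B.2 and B.6 give the claimed bound, because $\varepsilon\ln n=o(1)$.

Suppose that the outcome is wide. With probability at least $K^{-6}/(2(U+3))$, we have $\beta=K^{-3}$, a fixed highest key and a fixed lowest key both survive, and at most $n$ keys survive. The search for that lowest key then takes more than $n\Lambda$ steps, so $\overline T\ge\Lambda$. The conditional expectation is therefore at least $K^6/(2(U+3))\ge e\ln n$.

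By Lemma B.1, the remaining outcomes have probability at most $1/n$, and discarding them loses $o(1)$. ∎

### B.3 Arbitrary Frequencies

We first define a sequence that keeps the list small. Let $m$ be large, let $K=2\lceil\ln^6m\rceil$, and let $b$ be an integer with $K\le b\le m/K^3$. The distribution $\mathcal B(m,b)$ runs $\lfloor m/b\rfloor$ independent copies of $\mathcal D(b,K)$, one after another, in disjoint intervals of keys. It then inserts fewer than $b$ larger keys to reach exactly $m$ keys. We call the $b$ keys left by one copy a *block*.

This sequence has $O(m\log^{18}m)$ updates and never holds more than $m+bK^3\le2m$ keys. Conditioned on everything that precedes a copy, the insertion heights within it are chosen by an online randomized rule. Theorem 2.1 therefore applies to each block, viewed as a skip list of its own with the heights given at insertion.

**Proof of Theorem 2.2.** Take $b=\lfloor m/K^3\rfloor$, so that $\ln b=(1-o(1))\ln m$. Each block consists of consecutive keys, and the blocks contain all but a $K^{-3}$ fraction of the keys. Hence $\mathcal B(m,b)$ forces expected average search time $(e-o(1))\ln m$. If $m$ is too small for this construction, we simply insert $m$ keys. For every $m\ge1$, we thus have a sequence that forces expected average search time at least

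$$(e\ln2-\gamma/2)\log m-O_\gamma(1).\tag{7}$$

We may assume $\gamma<1$. For $j\ge0$, let class $j$ consist of the indices $i$ with $2^{-j-1}<f_i\le2^{-j}$. Let $n_j$ be its size and $F_j$ its total frequency.

For each nonempty class in turn, run the sequence above with $m=n_j$ in its own interval of keys, using the prediction $F_j/n_j$ for every key. Assign the frequencies of the class to its $n_j$ final keys by an independent uniformly random bijection. The first two properties follow from the construction. The expected search time is at least the average of (7) at $m=n_j$, with weights $F_j$.

Let $\bar\jmath=\sum_jjF_j$, so that $H(f)-1\le\bar\jmath\le H(f)$. A distribution on $\mathbb Z_{\ge0}$ with mean $\bar\jmath$ has entropy at most that of the geometric distribution with the same mean, which is at most $\log(e(1+\bar\jmath))$. Since $n_j\ge2^jF_j$,

$$\sum_jF_j\log n_j\ge\bar\jmath-H(F)\ge H(f)-1-\log\big(e(1+H(f))\big).$$

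The resulting logarithmic loss is at most $\frac\gamma2H(f)+O_\gamma(1)$, which proves the third property. ∎

### B.4 Expected Search Time

**Proof of Theorem 2.3.** Write $v_y=1+np_y$. Then $\sum_yv_y\le4n$ and $\Pr[h(y)\ge\ell]\le v_ye^{-\ell}$. Put $\ell_0=\lfloor\ln v_x\rfloor$ and $\ell_1=\lceil\ln4n\rceil$. The search for $x$ never descends below level $\ell_0$.

Condition on the set of keys on level $\ell$. Each of them is also on level $\ell+1$ independently with probability at least $1/e$. Scan the keys of level $\ell$ that are smaller than $x$, from right to left. The visible keys of height exactly $\ell$ all precede the first promoted key in this scan, so their expected number is at most $e-1$. Including the down move into it, each level $\ell_0\le\ell<\ell_1$ costs at most $e$ in expectation.

The expected number of keys of height at least $\ell_1$ is at most $1$. The expected number of nonempty levels above $\ell_1$ is at most $1/(e-1)$. Adding the final move onto $x$, the expected search time is at most

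$$e(\ell_1-\ell_0)+2+\frac1{e-1}\le e\ln\frac n{1+np_x}+12\le e\min\Big(\ln\frac1{p_x},\ln n\Big)+12.\qquad∎$$

## C Missing Proofs from Section 3

### C.1 Lower Bound

We first separate the cost of reaching a block from the cost of searching inside it.

**Lemma C.1.** *Suppose that $S$ is a union of $B$ blocks $S_1,\dots,S_B$ of equal size, each consisting of consecutive keys. Let $\overline T_i$ be the average search time of $S_i$ as a skip list of its own. Then the average search time of $S$ is at least $\log B-3+\frac1B\sum_i\overline T_i$.*

*Proof.* Number the blocks in key order. Form a skip list on $\{1,\dots,B\}$ in which $i$ has the maximum height in $S_i$, and let $T'(i)$ be its search time. If $i'<i$ is visible from $i$, then a highest key of $S_{i'}$ is visible from every $x\in S_i$. By (1),

$$T_S(x)\ge T_{S_i}(x)+T'(i)-1.$$

Distinct keys have distinct sequences of moves, and each sequence ends with a right move. So at most $2^s$ indices have $T'(i)\le s$. The average of $T'$ is therefore at least $\log B-\int_0^\infty2^{-s}ds\ge\log B-2$. ∎

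**Proof of Theorem 3.1.** For $\sigma=0$, apply Lemma C.1 with blocks of size one. Otherwise, fix $0<\tau<\sigma$ and draw a sequence from $\mathcal B(n,b)$ with $b=\lfloor n^\tau\rfloor$. It is $n$-bounded and has $B=\lfloor n/b\rfloor$ blocks.

Let $X_i$ be the average search time of block $i$ on its own under the insertion heights, and let $\overline T_i$ be the same quantity under the final heights. If $r$ is the total number of height changes, then $X_i=\overline T_i$ for all but at most $r$ blocks. Hence

$$\sum_i\overline T_i\ge\sum_i\min(X_i,K^{12})-K^{12}r.$$

Since $K$ is polylogarithmic in $n$, we have $\mathbb Er\le n^{1-\sigma+o(1)}\le B/K^{12}$ for large $n$. By Theorem 2.1,

$$\frac1B\sum_i\mathbb E\overline T_i\ge(e-o(1))\ln b.$$

The blocks contain a $1-o(1)$ fraction of the keys, so Lemma C.1 yields

$$\mathbb E\overline T\ge(1-o(1))(\log B+e\ln b)=(c(\tau)-o(1))\log n.$$

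Some sequence in the support achieves this bound. Since $\tau$ can be arbitrarily close to $\sigma$, the theorem follows. ∎

### C.2 Upper Bound

We first arrange a small set of keys efficiently within a prescribed range of levels.

**Lemma C.2.** *Any set of fewer than $\binom{i+j}j$ keys can be given heights in $j$ consecutive levels so that at most $i$ keys are visible from each key.*

*Proof.* We use induction on $i+j$. The empty set needs no argument, and this covers $i=0$ and $j=0$. Otherwise, Pascal's identity gives a key $z$ with fewer than $\binom{i+j-1}{j-1}$ smaller keys and fewer than $\binom{i+j-1}j$ larger keys. Put $z$ on the top level. Arrange the smaller keys on the lower $j-1$ levels with parameter $i$, and the larger keys on all $j$ levels with parameter $i-1$. The key $z$ hides all smaller keys from itself and from the larger keys, so the claim follows. ∎

**Proof of Theorem 3.2.** Let $\ell_1=\lceil\sigma\ln n\rceil$, $j=\lceil\log\log n\rceil$ and $d=\binom{2j}j$. Then $d=O(\log^2n)$ and $\log(d/2)=2j-O(\log j)$.

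On insertion, each key $x$ draws an independent $\Gamma_x$ with $\Pr[\Gamma_x\ge\ell]=e^{-\ell}$. If $\Gamma_x<\ell_1$, its height is permanently $\Gamma_x$. We call the other keys *tall*, and we keep them in a B-tree [BM72] with maximum degree $d$ and minimum non-root degree $d/2$, with keys stored in all nodes.

Number the layers of the B-tree from the leaves, starting at $0$. Layer $u$ uses the $j$ levels starting at $\ell_1+uj$. Each node has fewer than $d$ keys, and we choose their heights by Lemma C.2 with $i=j$.

An update involves a tall key with probability $e^{-\ell_1}\le n^{-\sigma}$. In that case it modifies $O(\log n)$ nodes, and so it changes $O(d\log n)$ heights. The recourse is thus $O(n^{-\sigma}\log^3n)$.

Two nodes of the same layer are separated by a key of a higher layer. The keys of one layer that are visible from a given key therefore lie in a single node, and there are at most $j$ of them. So each layer costs at most $2j$ moves.

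With $s$ tall keys, there are at most $1+\log(s+1)/\log(d/2)$ layers. Since $\mathbb Es\le2n^{1-\sigma}$, Jensen's inequality bounds the expected cost of all layers by $(1-\sigma+o(1))\log n$. As in the proof of Theorem 2.3, the levels below $\ell_1$ cost at most $e\ell_1+1$ in expectation. The total is at most $(c(\sigma)+o(1))\log n$. ∎
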